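# The Price of Approximating the Ideal Basis Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of the Bellman error (V-BEBF) is an ideal basis function: adding it removes all approximation error. In practice a secondary learner computes it from a subset of the raw basis functions, and the step is repeated. We ask how many such approximations are needed, and find that the number can be exponentially larger than for the plain Bellman error. When the secondary learner alternates between two orthogonal banks of raw basis functions, we determine the worst-case rate exactly. It is an elliptic modulus, close to $1-8\exp\big(-\pi^2/(4\sqrt{1-\gamma^2})\big)$ for large discount factors $\gamma$. At $\gamma=0.999$, halving the error can take more than $10^{22}$ V-BEBFs, whereas 7000 Bellman error basis functions always suffice in expectation. An exponential gap persists for uniformly random subsets, even if the raw basis functions are orthonormal and each subset contains 99% of them.

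## 1. Introduction

A linear approximation of a value function is only as good as its basis, and a common way to improve the basis is to add an estimate of the current Bellman error. These Bellman error basis functions (BEBFs) converge at the rate of value iteration (Parr et al., 2007) and span a Krylov space (Petrik, 2007). Guarantees for approximate BEBFs have been given for random projections (Fard et al., 2012) and, on reversible chains, for nonparametric regression (Xia and Wainwright, 2022).

Sun et al. (2011) observed that one function can replace the whole sequence: the value function obtained by treating the Bellman error as a reward, or V-BEBF. Their batch algorithm, IBP-V, approximates it by least-squares TD (LSTD) on $B$ out of $M$ raw basis functions. On random Markov chains it outperformed its BEBF counterpart, IBP-B, by a margin that grew with the discount factor. We know of no convergence rate for IBP-V.

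The closest results come from numerical linear algebra, since each secondary solve is a block Gauss–Seidel correction. Random block corrections are well understood for symmetric systems (Gower and Richtárik, 2015), which correspond to reversible chains. For nonsymmetric systems with two blocks, Southworth et al. (2019) reduce convergence to that of a preconditioned Schur complement. Potential theory gives the rate once a region containing the spectrum is known (Driscoll et al., 1998). This has been developed for two-block iterations by Hadjidimos and Stylianopoulos (2006), and for polar rectangles by Chen et al. (2026). These analyses take the Schur complement or the region as given. We use their classical tools, and identify the region from the discount factor alone.

In this paper we ask whether the ideal basis function is still the better target once it has to be approximated. In the worst case it is far worse. With horizon $H=1/(1-\gamma)$, IBP-V can need $e^{\Omega(\sqrt H)}$ basis functions where IBP-B needs polynomially many. This happens with exact LSTD solves, on-policy sampling and a representable value function.

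Section 2 sets up the two algorithms. Section 3 gives the exact rate for two banks, and Section 4 treats uniformly random subsets. Proofs are in the appendix.

## 2. Background

Consider a finite ergodic Markov chain with transition matrix $P$, reward $r$ and discount factor $\gamma\in[\frac12,1)$. Write $L=I-\gamma P$ and $\sigma=\sqrt{1-\gamma^2}$. Inner products are weighted by the stationary distribution, and LSTD uses exact expectations.

Let $X$ be the span of the raw basis functions, and let $v\in X$ be the LSTD solution that uses all of them. Let $\Pi_Y$ be the orthogonal projection onto a subspace $Y$, and put $A=\Pi_XL|_X$. Since $\|I-A\|\le\gamma$,

$$\langle x,Ax\rangle\ \ge\ \tfrac12\big(\sigma^2\|x\|^2+\|Ax\|^2\big)\ \ge\ \sigma\|x\|\,\|Ax\|.\tag{1}$$

For $Y\subseteq X$, the *LSTD projection* $Q_Yx$ is the unique $y\in Y$ with $A(x-y)\perp Y$. Explicitly,

$$Q_Y=\big(I-\Pi_Y(I-A)\big)^{-1}\Pi_YA.\tag{2}$$

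Applying Eq. 1 to $x-Q_Yx$ gives the familiar bound (Tsitsiklis and Van Roy, 1999)

$$\|x-Q_Yx\|\le\sigma^{-1}\operatorname{dist}(x,Y).\tag{3}$$

We identify a set $U$ of raw basis functions with its span. After $n$ rounds, the primary learner has the space $W_n=\operatorname{span}(\phi_1,\dots,\phi_n)$, the estimate $v_n=Q_{W_n}v$ and the error $e_n=v-v_n$. Its Bellman error, projected onto $X$, is $Ae_n$. Given the next subset $U_{n+1}$, the new basis function is

$$\phi_{n+1}=Q_{U_{n+1}}e_n\quad\text{(IBP-V)},\qquad \phi_{n+1}=\Pi_{U_{n+1}}Ae_n\quad\text{(IBP-B)}.$$

Following Sun et al. (2011), we measure the error by $\eta_n=\|e_n\|^2/\|v\|^2$. A *problem* consists of a chain, a reward and raw basis functions. In all our lower bounds, $v$ is the true value function.

## 3. The worst-case rate of V-BEBF

The exact V-BEBF finishes in one round. Suppose instead that the raw basis functions form two *banks* with orthogonal spans, $X=X_1\oplus X_2$, and that the secondary learner uses one bank at a time. Define

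$$\rho(\gamma)=\prod_{j=1,3,5,\dots}\tanh^4\!\left(\frac{j\pi^2}{8\operatorname{arcosh}(1/\gamma)}\right).\tag{4}$$

**Theorem 1** *Let $\eta_N^*$ be the supremum of $\eta_N$ over all two-bank problems, when IBP-V alternates between the banks. There is an absolute constant $C$ such that, for all $N\ge1$,*

$$\rho(\gamma)^N\ \le\ \eta_N^*\ \le\ CH^8N^2\rho(\gamma)^N .$$

*The lower bound is approached by problems with $4(N+1)$ orthonormal raw basis functions. On these problems it holds for every order of the banks and every choice of the primary learner's weights.*

Thus $\rho$ is the exact worst-case rate per basis function, and neither reordering nor reweighting improves it. As $\gamma\to1$, Eq. 4 gives $1-\rho\sim8e^{-\pi^2/(4\sigma)}$. The worst-case number of V-BEBFs needed to halve the error is therefore

$$\exp\left(\frac{\pi^2}{4\sqrt{1-\gamma^2}}+O(\log H)\right).$$

### 3.1. Comparison with BEBFs

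For exact BEBFs, the corresponding factor in the mean square value error is $\gamma^2$ (Parr et al., 2007; Sun et al., 2011, Proposition 1). A routine adaptation of that argument covers random subsets and provides our benchmark.

**Proposition 1** *If the $U_n$ are i.i.d. and $\mu I\preceq\mathbb E\,\Pi_U\preceq\nu I$ on $X$, with $\mu>0$, then IBP-B satisfies*

$$\mathbb E\,\eta_N\le\frac{\nu}{\mu\sigma^2}\left(1-\frac{\sigma^2\mu^2}{\nu}\right)^N .$$

*This remains true if further basis functions are added along the way.*

If a fair coin picks the bank, then $\mu=\nu=\frac12$, and the lower bound of Theorem 1 still applies. The table compares the two results. Its last two columns give the worst-case number of rounds needed to reach $\mathbb E\,\eta_N\le\frac12$.

| $\gamma$ | $1-\gamma^2$ | $1-\rho(\gamma)$ | IBP-V, more than | IBP-B, at most |
|---|---|---|---|---|
| 0.9 | 0.19 | 0.040 | 17 | 24 |
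| 0.99 | 0.020 | $2.3\times10^{-7}$ | $3\times10^{6}$ | 462 |
| 0.999 | 0.0020 | $9\times10^{-24}$ | $7\times10^{22}$ | 6909 |

### 3.2. Where the rate comes from

Write $\Pi_i$ and $Q_i$ for the projections onto $X_i$, and put

$$R=\Pi_1-\Pi_2,\qquad A'=RAR,\qquad \Delta=\tfrac12(A+A'),\qquad J=\Delta^{-1}A-I .$$

Here $\Delta$ is the block diagonal part of $A$, so

$$Q_i=\Pi_i(I+J),\qquad JR=-RJ.\tag{5}$$

IBP-V therefore builds polynomials in $J$. To make progress, it needs a polynomial that equals one at $-1$ and is small on the spectrum of $J$.

The reflected operator $A'$ also satisfies $\|I-A'\|\le\gamma$. We show that, as a consequence, the possible eigenvalues of $J$ are the numbers whose reciprocals lie outside the ellipse

$$\Omega_\gamma=\{z\in\mathbb C:\ |z-1|+|z+1|<2/\gamma\}.$$

Let $f_\gamma$ map $\Omega_\gamma$ conformally onto the unit disc, with $f_\gamma(0)=0$ and $f_\gamma'(0)>0$. It is odd, real on the real axis, and analytic across the boundary. Schwarz's formula (see Szegő, 1950) states that

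$$f_\gamma(z)=\sqrt k\,\operatorname{sn}\!\big(\tfrac{2K(k)}\pi\arcsin z;\,k\big),$$

where the modulus $k$ has nome $e^{-4y}$ and $\cosh y=1/\gamma$. In terms of the complementary nome $q'=e^{-\pi^2/(4y)}$, Jacobi's product formula reads $k=\prod_{j\text{ odd}}\big((1-q'^j)/(1+q'^j)\big)^4$. Hence

$$f_\gamma(\pm1)^2=\rho(\gamma).\tag{6}$$

The semi-minor axis of $\Omega_\gamma$ is $\sigma/\gamma$. As the ellipse becomes thin, its foci are mapped exponentially close to the unit circle. The slowdown requires complex eigenvalues: on a reversible chain, the spectrum of $J$ lies in $[-\gamma,\gamma]$.

## 4. Incremental basis projection with random subsets

Sun et al. (2011) draw a new random subset in every round, which might be expected to destroy any fixed two-bank structure. In this section the $U_n$ are independent and uniform among the subsets of size $B$.

### 4.1. Small subsets

A group of raw basis functions can be arranged so that its span contains a hidden subspace only when enough of its members are drawn. This idea is borrowed from threshold secret sharing (Blakley and Meadows, 1984). With two groups, a uniform subset acts as a coin toss between two banks.

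**Theorem 2** *There is an absolute constant $C$ such that, whenever $B\ge CN^4$ and $M\ge CNB$, some problem with $M$ raw basis functions has the following properties.*

1. *With probability at least $0.9$, IBP-V has $\eta_n\ge\frac12\rho(\gamma)^N$ for all $n\le N$.*
2. *For each $1\le n\le N$, with probability at least $0.9$, IBP-B has $\eta_n\le CH^2/n$.*

Take $B$ of order $\sqrt M$, as Sun et al. recommend, and take $\sigma=1/\log M$. Then IBP-V keeps a constant error for order $M^{1/8}$ rounds, while IBP-B reaches any fixed accuracy in $O(\log^4M)$ rounds.

### 4.2. Large subsets of a well-conditioned basis

The raw basis functions in Theorem 2 are redundant and badly conditioned. An exponential gap remains without these defects.

**Theorem 3** *Fix $p\in(0,1)$ and let $B=\lfloor pM\rfloor$. There are $c,C>0$ such that, for every $\gamma$ close enough to one, some problem makes IBP-V satisfy $\eta_n\ge\frac1{16}$ for all $n\le N$, with probability at least $0.99$. This can be achieved in either of the following ways:*

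1. *$N\ge\exp(c\sqrt H)$, and the Gram matrix of the raw basis functions has condition number at most $H^C$;*
2. *$N\ge\exp(H^c)$, and the raw basis functions are orthonormal.*

*The bound holds for every choice of the primary learner's weights.*

If the Gram matrix has condition number $\chi$, then $\mathbb E\,\Pi_U\succeq\frac{B}{M\chi}I$. By Proposition 1, IBP-B reaches any fixed accuracy in $H^{O(1)}$ rounds in the first case. In the second case $\mathbb E\,\Pi_U=\frac BMI$, and $O(H\log H)$ rounds suffice.

The proof shows that the *average* LSTD projection $\mathbb E\,Q_U$ can have eigenvalues arbitrarily close to a negative number. On the corresponding errors, the average output of the secondary learner is nearly a negative multiple of the ideal basis function.

## 5. Conclusion

Restricting the secondary learner to part of the raw basis can make V-BEBF exponentially slower than BEBF, and the gap is largest for large discount factors. These are worst-case results, so they do not conflict with the experiments of Sun et al. (2011). Proposition 1 suggests a cheap safeguard: add the BEBF from the same subset along with each V-BEBF.

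The rate is exact for two orthogonal banks. For uniform subsets we have proved only lower bounds. In Theorem 3 the number of raw basis functions is very large, and the exponent in the orthonormal case is small and has not been optimized.

## References

G. R. Blakley and C. Meadows. Security of ramp schemes. In *CRYPTO'84*, 1984.

C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 40, 1998.

M. M. Fard, Y. Grinberg, A. Farahmand, J. Pineau, and D. Precup. Bellman error based feature generation using random projections on sparse spaces. arXiv:1207.5554, 2012.

R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 36, 2015.

A. Greenbaum and L. Gurvits. Max-min properties of matrix factor norms. *SIAM J. Sci. Comput.*, 15, 1994.

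A. Hadjidimos and N. S. Stylianopoulos. Optimal semi-iterative methods for complex SOR with results from potential theory. *Numerische Mathematik*, 103:591–610, 2006.

R. Parr, C. Painter-Wakefield, L. Li, and M. Littman. Analyzing feature generation for value-function approximation. In *ICML'07*, 2007.

M. Petrik. An analysis of Laplacian methods for value function approximation in MDPs. In *IJCAI'07*, 2007.

B. S. Southworth, A. A. Sivas, and S. Rhebergen. On fixed-point, Krylov, and 2×2 block preconditioners for nonsymmetric problems. arXiv:1911.02664, 2019.

Y. Sun, F. Gomez, M. Ring, and J. Schmidhuber. Incremental basis construction from temporal difference error. In *ICML'11*, 2011.

G. Szegő. Conformal mapping of the interior of an ellipse onto a circle. *American Mathematical Monthly*, 57, 1950.

J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Automatic Control*, 44, 1999.

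E. Xia and M. J. Wainwright. Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces. arXiv:2210.11377, 2022.

## Appendix

The first lemma lets us specify a problem by a matrix $A$, a vector $v$ and any spanning family of raw basis functions in $\mathbb R^d$.

**Lemma 1** *Let $A\in\mathbb R^{d\times d}$ satisfy $\|I-A\|<\gamma$, and let $v\in\mathbb R^d$. There are a finite ergodic chain, a reward and orthonormal functions $\Psi=[\psi_1,\dots,\psi_d]$ such that $\Pi_XL|_X$ has matrix $A$ and the value function is $\Psi v$.*

**Proof.** The unit ball of the operator norm is the convex hull of the orthogonal matrices, among which those of finite order are dense. The convex hull of the latter thus contains the open ball. So for small $\delta>0$ we can write

$$(I-A)/\gamma=(1-\delta)\sum_i\alpha_iO_i,$$

where the $\alpha_i>0$ sum to one and the orthogonal matrices $O_i$ satisfy $O_i^m=I$ for a common $m$.

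Take states $(i,j,\pm,t)$, with $j\le d$ and $t\in\mathbb Z_m$, and give each probability $\alpha_i/(2dm)$. The corresponding row of $\Psi$ is $\pm\sqrt d$ times row $j$ of $O_i^t$. With probability $1-\delta$ the chain increments $t$, and otherwise it redraws the state from this distribution. The chain is ergodic and the distribution, with diagonal matrix $D$, is stationary. The columns of $\Psi$ have mean zero, $\Psi^\top D\Psi=I$, and $\Psi^\top DP\Psi=(I-A)/\gamma$. Set $r=L\Psi v$. ■

The second lemma is the standard duality behind worst-case Krylov bounds (Greenbaum and Gurvits, 1994).

**Lemma 2** *Let $\Gamma\subset\mathbb C$ be compact and let $z_*\in\mathbb R$. Suppose $\max_\Gamma|q|^2\ge a$ for all real polynomials $q$ of degree at most $N$ with $q(z_*)=1$. Then there are $z_0,\dots,z_N\in\Gamma$ and probability weights $w_i$ with $\sum_iw_i|q(z_i)|^2\ge a$ for all such $q$.*

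**Proof.** Let $q_*$ minimize $\max_\Gamma|q|^2$ over this $N$-dimensional affine space. Consider the gradients of $q\mapsto|q(z)|^2$ at $q_*$, for the points $z$ attaining the maximum. Their convex hull contains zero, since otherwise there is a common descent direction. By Carathéodory's theorem, $N+1$ points suffice. With the corresponding weights, $q_*$ minimizes the convex function $\sum_iw_i|q(z_i)|^2$. ■

**Proof of Theorem 1, lower bound.** For $\kappa\in\mathbb C\setminus\{\pm1\}$, define

$$A_\kappa=a\begin{bmatrix}1&\kappa\\ \kappa&1\end{bmatrix},\qquad a=\frac{\frac{|1+\kappa|}{1+\kappa}+\frac{|1-\kappa|}{1-\kappa}}{|1+\kappa|+|1-\kappa|}.$$

Regard it as a real operator on $\mathbb C^2=\mathbb R^4$, with the two complex coordinates as banks. Then $J=J_\kappa:=\left[\begin{smallmatrix}0&\kappa\\ \kappa&0\end{smallmatrix}\right]$. The matrix $A_\kappa$ is normal with eigenvalues $a(1\pm\kappa)$, and substitution gives

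$$\|I-A_\kappa\|=|1-a(1\pm\kappa)|=\frac{2|\kappa|}{|1+\kappa|+|1-\kappa|}.\tag{7}$$

Fix $0<\beta<\gamma$ and let $\Gamma=\{\kappa:1/\kappa\in\partial\Omega_\beta\}$. On $\Gamma$, the quantity in Eq. 7 equals $\beta$. If $\deg q\le N$ and $q(-1)=1$, then $q(1/z)f_\beta(z)^N$ is analytic in $\Omega_\beta$. The maximum principle at $z=-1$ and Eq. 6 give $\max_\Gamma|q|^2\ge\rho(\beta)^N$.

Take points $\kappa_i$ and weights $w_i$ from Lemma 2, and apply Lemma 1 to

$$A=\bigoplus_{i=0}^NA_{\kappa_i},\qquad v=\bigoplus_{i=0}^N\sqrt{w_i/2}\,(1,1)^\top .$$

By Eq. 5 and induction, whatever the order of the banks and the weights, every $x\in W_N$ has the form

$$x=\big(b(J)+R\,c(J)\big)(I+J)v,$$

where $b,c$ are real polynomials of degree less than $N$. In block $i$, the term containing $R$ is a complex multiple of $(1,-1)^\top$, and the other terms of $v-x$ are complex multiples of $(1,1)^\top$. These directions are orthogonal, so

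$$\|v-x\|^2\ge\sum_iw_i\,|1-(1+\kappa_i)b(\kappa_i)|^2\ge\rho(\beta)^N .$$

Since $\|v\|=1$, letting $\beta\uparrow\gamma$ finishes the proof. ■

**Proof of Theorem 1, upper bound.** Let the odd rounds use $X_1$.

*Step 1: the span.* Suppose $v_n\in W_m$ with $m<n$. Uniqueness of the LSTD solution gives $v_m=\dots=v_n$. For $m<j\le n$ we then have

$$\langle\phi_j,A\phi_j\rangle=\langle\phi_j,Ae_{j-1}\rangle=\langle\phi_j,Ae_j\rangle=0,$$

so $\phi_j=0$. It follows that $W_n=W_{n-1}+\operatorname{span}(v_n)$ for every $n$.

Since $Q_1v=\phi_1$ and $Q_1v_{2j}=\phi_1-\phi_{2j+1}$, induction shows that $W_{2j+1}$ is invariant under $Q_1$. Hence $y=Q_1e_{2j+1}$ lies in $W_{2j+1}$, and $\langle y,Ay\rangle=\langle y,Ae_{2j+1}\rangle=0$. Thus $Q_1e_{2j+1}=0$. With $S=I-J^2$, Eq. 5 now gives

$$v_{2j+1}=Q_1v+(I-Q_1)\Pi_2v_{2j+1},\qquad \phi_{2j+2}=S\,\Pi_2e_{2j+1}.\tag{8}$$

Let $Y_j=\operatorname{span}(\phi_2,\phi_4,\dots,\phi_{2j})$, which contains $\Pi_2v_{2j+1}$. If this vector lies in $Y_{j-1}$, then $v_{2j+1}\in W_{2j-1}$ by Eq. 8, and so $\phi_{2j}=0$. In either case, $Y_j=Y_{j-1}+\operatorname{span}(\Pi_2v_{2j+1})$.

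Therefore $\Pi_2e_1,\Pi_2e_3,\dots,\Pi_2e_{2j+1}$ span the space $\operatorname{span}(\Pi_2v)+Y_j$. By Eq. 8 and induction,

$$Y_j=\operatorname{span}(S\Pi_2v,\dots,S^j\Pi_2v).$$

Let $q$ be an even real polynomial of degree at most $2j$ with $q(1)=1$. Then $y=(I-q(J))\Pi_2v$ lies in $Y_j$. The vector $Q_1v+(I-Q_1)y$ lies in $W_{2j+1}$ and differs from $v$ by $(I-Q_1)q(J)\Pi_2v$. Taking $j=\lfloor(N-1)/2\rfloor$ and using Eq. 3 twice,

$$\|e_N\|\le\sigma^{-2}\|q(J)\|\,\|v\|\le H\|q(J)\|\,\|v\|.\tag{9}$$

*Step 2: the resolvent.* For a complex unit vector $x$, put $\lambda=x^*Ax$ and $\lambda'=x^*A'x$. Write $\lambda=1-\gamma u$ with $|u|\le1$. Then

$$|\lambda-\sigma^2|=\gamma|u-\gamma|\le\gamma|1-\gamma u|=\gamma|\lambda|.$$

The same holds for $\lambda'$, so $|\lambda-\lambda'|\le\gamma(|\lambda|+|\lambda'|)$.

Let $\gamma'=\gamma+1/(2HN)$ and $z\in\overline{\Omega}_{\gamma'}$. Put $d=(\lambda-\lambda')/2$ and

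$$t=x^*\Delta(I-zJ)x=\tfrac12(\lambda+\lambda')-zd.$$

Then $\lambda=t+(z+1)d$ and $\lambda'=t+(z-1)d$, whence

$$|\lambda|+|\lambda'|\le2|t|+(\gamma/\gamma')(|\lambda|+|\lambda'|).$$

As $|\lambda|,|\lambda'|\ge1/H$, we obtain $|t|\ge1/(2H^2N)$. Since $\|\Delta\|\le2$, it follows that $\|(I-zJ)^{-1}\|\le4H^2N$ throughout $\overline\Omega_{\gamma'}$.

*Step 3: the polynomial.* Let $g=f_{\gamma'}^{-2j}$. Near zero, $g(z)=h(1/z)+O(z)$, where $h$ is an even real polynomial of degree $2j$ (a Faber polynomial). Take $q=1+(h-h(1))/g(1)$. Computing the residues at $0$ and $1$ gives

$$q(J)=\frac1{g(1)}\cdot\frac1{2\pi i}\oint_{\partial\Omega_{\gamma'}}g(z)\left[(I-zJ)^{-1}-\frac{I}{1-z}\right]\frac{dz}z .$$

The contour has length at most $4\pi$. On it, $|g|=1$ and $|z|,|1-z|\ge1/(2H)$. By Eq. 6, $\|q(J)\|\le24H^3N\rho(\gamma')^j$, and Eq. 9 yields

$$\eta_N\le576\,H^8N^2\rho(\gamma')^{N-2}.$$

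By Eq. 4, $\log\rho$ and its derivative are bounded on $[\frac12,1)$. As $\gamma'-\gamma\le1/N$, the last factor is $O(\rho(\gamma)^N)$. ■

**Proof of Proposition 1.** Let $K=(\mathbb E\,\Pi_U)^{-1}$ and $\|x\|_K^2=\langle x,Kx\rangle$. Let $y_n$ be the element of $v+W_n$ with least $K$-norm. Condition on the past and write $\phi=\Pi_UAe_n$. Since $Ae_n\perp W_n$,

$$\mathbb E\langle y_n,K\phi\rangle=\langle y_n,Ae_n\rangle=\langle e_n,Ae_n\rangle .$$

A line search along $\phi$, the Cauchy–Schwarz inequality and Eq. 1 give

$$\|y_n\|_K^2-\mathbb E\|y_{n+1}\|_K^2\ \ge\ \mathbb E\frac{\langle y_n,K\phi\rangle^2}{\|\phi\|_K^2}\ \ge\ \frac{\sigma^2\|e_n\|^2\|Ae_n\|^2}{\mathbb E\|\phi\|_K^2},\tag{10}$$

with $0/0=0$. Now $\mathbb E\|\phi\|_K^2\le(\nu/\mu)\|Ae_n\|^2$ and $\|e_n\|^2\ge\mu\|y_n\|_K^2$. So each round multiplies $\mathbb E\|y_n\|_K^2$ by at most $1-\sigma^2\mu^2/\nu$. Finally, $\|y_0\|_K^2\le\|v\|^2/\mu$, and $\|e_N\|^2\le\sigma^{-2}\nu\|y_N\|_K^2$ by Eq. 3. ■

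**Proof of Theorem 2.** Take the lower-bound problem of Theorem 1, with $\rho(\beta)^N\ge\frac34\rho(\gamma)^N$. Its banks have dimension $d=2(N+1)$. Adjoin mutually orthogonal spaces $Z_0,Z_1,Z_2$ on which $A=I$. The spaces $Z_1,Z_2$ have dimension $m=\lfloor B/2\rfloor$. The dimension $M_0$ of $Z_0$ is the least integer with $M_0\ge200NM/B$ and $M-M_0$ even.

The raw basis functions are an orthonormal basis of $Z_0$ and two groups of equal size. Group $i$ consists of vectors $g_l+th_l$, where the pairs $(g_l,h_l)\in Z_i\oplus X_i$ are in general position and $t>0$ is small. Give $v$ a small coefficient $\tau>0$ on each basis vector of $Z_0$.

As $t\to0$, the span of $u$ members of group $i$ converges. If $u\le m$, the limit lies in $Z_i$. If $u\ge m$, it is the sum of $Z_i$ and a subspace of $X_i$, and that subspace is all of $X_i$ when $u\ge m+d$. Call the run with these limiting subspaces the *limit run*.

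*Two likely events.* Let $u_0,u_1,u_2$ count the members of a subset in $Z_0$ and in the two groups. The smaller of $u_1,u_2$ is at most $m$. The larger is at least $m+d$ unless $|u_1-u_2|<u_0+2d$. Given $u_0\le B/2$, the variable $u_1$ is hypergeometric with variance of order $B$, so its point probabilities are $O(B^{-1/2})$. Also $\mathbb Eu_0=O(N)$. Hence, except with probability $O(N^2/\sqrt B)$, each of the $N$ limiting subspaces contains one bank and is orthogonal to the other.

More than half of the basis of $Z_0$ is drawn within $N$ rounds with probability at most $2NB/M$. Until that happens, a round misses all the unused members with probability at most $e^{-BM_0/(2M)}\le e^{-100N}$. The second event is that every round contains a previously unused member of this basis. For large $C$, both events hold with probability at least $0.95$.

On the second event, each $\phi_n$ of the limit run has coefficient $\tau$ on a coordinate where all earlier ones vanish. The $\phi_n$ are thus linearly independent, for either algorithm. By Eq. 2 and induction, the errors of the actual run converge to those of the limit run as $t\to0$. There are finitely many sequences of subsets, so one small $t$ serves for all of them.

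*IBP-V.* On the first event, the component of the limit run in $X_1\oplus X_2$ is a two-bank run with some order and some weights. Its squared error is at least $\frac34\rho(\gamma)^N$. Taking $\tau$ and then $t$ small proves the first claim.

*IBP-B.* The limit run stays in $X_1\oplus X_2\oplus Z_0$. There $\mathbb E\,\Pi_U$ is block diagonal, at least $\frac13I$ on the banks, and equal to $\frac BMI$ on $Z_0$. So $\mathbb E\|\phi\|_K^2\le3\|Ae_n\|^2$, and $\|v\|_K^2\le4$ for small $\tau$. Summing Eq. 10 gives $\sum_j\mathbb E\|e_j\|^2\le12H$. By Eq. 3, $\|e_n\|^2\le H\|e_j\|^2$ for $j<n$, so $\mathbb E\,\eta_n\le12H^2/n$ in the limit run. Markov's inequality proves the second claim. ■

Theorem 3 needs a quantitative version of the threshold construction. From here on, constants may depend on $p$.

**Lemma 3** *For all large $k$, there are a $k\times k$ matrix $F$ with condition number at most $2k^{11}$ and an orthogonal projection $E$ of rank two with the following property. Let $U$ contain each column of $F$ independently with probability $p$. Then each of the events*

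$$\text{“off”: }\ \|\Pi_UE\|\le2/k,\qquad\text{“on”: }\ \|(I-\Pi_U)E\|\le2/k$$

*has probability $\frac12+O(k^{-1/2})$.*

**Proof.** Let $m=\lfloor pk\rfloor$. Split a $k\times k$ standard Gaussian matrix $G$ into row blocks $G_1,G_2,G_3$ with $m$, $2$ and $k-m-2$ rows. Let $F$ have row blocks $k^4G_1$, $G_2$, $k^{-4}G_3$, and let $E$ project onto the middle two coordinates.

For a subset $U$, let $j=\min(|U|,m+2)$. Let $G_U$ consist of the first $j$ rows of $G$ and the first $j$ columns indexed by $U$. The least singular value of a $j\times j$ matrix is at least $j^{-1/2}$ times the least distance from a column to the span of the others. For a Gaussian matrix, it is therefore below $k^{-2}$ with probability at most $j^{3/2}k^{-2}\le k^{-1/2}$. By Markov's inequality, we can fix $G$ with

$$\|G\|\le2k,\qquad\|G^{-1}\|\le k^2,\qquad\Pr\nolimits_U\big(\|G_U^{-1}\|>k^2\big)\le4k^{-1/2}.$$

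This gives the condition number.

Suppose $\|G_U^{-1}\|\le k^2$. If $|U|\le m$, every $w$ supported on $U$ has $\|Fw\|\ge k^2\|w\|$ and $\|EFw\|\le2k\|w\|$, so $U$ is off. If $|U|\ge m+2$, let $y$ be a unit vector in the range of $E$. Some $w$ supported on $U$ has $G_1w=0$, $G_2w=y$ and $\|w\|\le k^2$. Then $\|Fw-y\|\le2/k$, so $U$ is on. By the Berry–Esseen theorem, each of these two ranges of $|U|$ has probability $\frac12+O(k^{-1/2})$. The events on and off are disjoint, so the claim follows. ■

**Proof of Theorem 3.** Assume $\sigma\le1/30$. For $x\in[1,3]$, let $\kappa=x-12\sigma i$. Then $|\operatorname{Im}(1/\kappa)|\ge1.2\sigma>\sigma/\gamma$, so $1/\kappa\notin\overline\Omega_\gamma$. By Eq. 7, $\|I-A_\kappa\|<\gamma$.

*Step 1: the average projection.* A *cell* is the space $\mathbb R^k\oplus\mathbb R^k$, with the columns of $\hat F=F\oplus F$ as raw basis functions. Identify the range of $\hat E=E\oplus E$ with $\mathbb C^2$. Let $\hat A_\kappa$ equal $A_\kappa$ there and the identity on the orthogonal complement. Put $\bar Q_\kappa=\mathbb E\,Q_U$, with columns drawn independently with probability $p$.

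For any contraction $\Pi$, let $Q(\Pi)$ be the right side of Eq. 2, with $A=\hat A_\kappa$. Then $\|Q(\Pi)\|\le2H$, and

$$Q(\Pi)-Q(\Pi')=\big(I-\Pi(I-A)\big)^{-1}(\Pi-\Pi')\big(A+(I-A)Q(\Pi')\big).$$

So $Q(\cdot)$ is $4H^2$-Lipschitz.

Suppose each half of the cell is on or off. Then $\Pi_U$ is within $4/k$ of

$$\Pi'=(I-\hat E)\Pi_U(I-\hat E)+E_{\rm on},$$

where $E_{\rm on}$ projects onto the banks of the halves that are on. On the complement of $\mathbb C^2$, $Q(\Pi')$ is symmetric. On $\mathbb C^2$, it is $0$, $Q_1$, $Q_2$ or $I$, each with probability $\frac14+O(k^{-1/2})$. Since $Q_1+Q_2=I+J_\kappa$, there is a real symmetric $Z$ with

$$\big\|\bar Q_\kappa-Z\oplus\tfrac14(2I+J_\kappa)\big\|=O(H^2k^{-1/2}).$$

Choose $k$ of order $H^5$, so that this norm is at most $\sigma$.

The real matrix $Z\oplus\frac14(2I+J_\kappa)$ is normal. It has the simple eigenvalue $\frac{2-x}4+3\sigma i$, at distance at least $3\sigma$ from the rest of its spectrum. By the Bauer–Fike theorem and continuity of eigenvalues, $\bar Q_\kappa$ has exactly one eigenvalue within $\sigma$ of this point, and it depends continuously on $x$. These eigenvalues contain a curve $\Gamma$ that lies in the rectangle

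$$\mathcal R=\{|\operatorname{Re}z|\le\tfrac16,\ |\operatorname{Im}z|\le5\sigma\},$$

joins its vertical sides, and satisfies $2\sigma\le\operatorname{Im}z\le4\sigma$.

*Step 2: polynomials on $\Gamma$.* Let $N=\lfloor e^{\pi/(90\sigma)}/13\rfloor$. Let $q$ be a real polynomial of degree at most $N$ with $|q|\le1$ on $\Gamma$, and hence also on the conjugate curve $\bar\Gamma$. The rectangle has diameter at most $\frac12$. Lagrange interpolation at $N+1$ points of $\Gamma$ whose real parts are spaced by $1/(3N)$ gives $|q|\le(3N)^N/N!\le9^N$ on $\mathcal R$.

The harmonic function

$$u(z)=2N\log9\cdot\frac{\cosh\!\big(\frac{\pi\operatorname{Re}z}{15\sigma}\big)\cos\!\big(\frac{\pi\operatorname{Im}z}{15\sigma}\big)}{\cosh\!\big(\frac\pi{90\sigma}\big)}$$

dominates $\log|q|$ on $\Gamma$, on $\bar\Gamma$ and on the vertical sides. These sets enclose zero, so $\log|q(0)|\le u(0)\le\log2$.

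Lemma 2, with $z_*=0$, now provides eigenvalues $z_i$ of cell averages $\bar Q_i$, and weights $w_i$. They satisfy $\sum_iw_i|q(z_i)|^2\ge\frac14$ for every real $q$ with $q(0)=1$ and $\deg q\le N$. Let $\ell_i$ be a unit left eigenvector for $z_i$. Normalizing the larger of its real and imaginary parts gives a real unit vector $\xi_i$ with $|\ell_i^*\xi_i|^2\ge\frac12$. For all such $q$,

$$\sum_iw_i\|q(\bar Q_i)\xi_i\|^2\ge\tfrac18.\tag{11}$$

*Step 3: many copies.* Take the direct sum of $T$ copies of each of these cells, and let $v$ equal $\sqrt{w_i/T}\,\xi_i$ in each copy of type $i$. The *history* $\omega=(\omega_1,\dots,\omega_N)$ of a copy lists which of its raw basis functions are drawn in each round.

As $T\to\infty$, the joint law of the histories of any two copies tends to the product Bernoulli$(p)$ law. There are finitely many histories. By Chebyshev's inequality, for large $T$ the following holds with probability at least $0.99$: within each type, every history has frequency at least half its product probability.

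Fix such an outcome, and regard the weights $\theta_{n,j}$ chosen by the primary learner as constants. In a copy of type $i$ with history $\omega$, the error is $\sqrt{w_i/T}\,e_n^i(\omega)$, where

$$e_n^i(\omega)=\xi_i-\sum_{j=1}^n\theta_{n,j}\,Q_{\omega_j}e_{j-1}^i(\omega).$$

Under the product law, $e_{j-1}^i(\omega)$ is independent of $\omega_j$. Hence $\mathbb E_\omega e_n^i=q_n(\bar Q_i)\xi_i$, where

$$q_0=1,\qquad q_n(z)=1-z\sum_{j=1}^n\theta_{n,j}q_{j-1}(z).$$

These polynomials do not depend on $i$. By Jensen's inequality and Eq. 11,

$$\eta_n\ge\tfrac12\sum_iw_i\,\mathbb E_\omega\|e_n^i\|^2\ge\tfrac1{16}\qquad(n\le N).$$

The Gram matrix has condition number at most $4k^{22}=H^{O(1)}$, and $1/\sigma\ge\sqrt{H/2}$. With Lemma 1, this proves the first case.

*Step 4: orthonormal basis functions.* Scale $\hat F$ to have norm one. Then $\hat F^\top\hat A_\kappa\hat F$ has norm at most $2$, and its symmetric part is at least $\alpha I$, where $\alpha=1/(4Hk^{22})$. Hence

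$$\tilde A_\kappa=\tfrac\alpha4\,\hat F^\top\hat A_\kappa\hat F\qquad\text{satisfies}\qquad\|I-\tilde A_\kappa\|^2\le1-\alpha^2/4 .$$

Use $\tilde A_\kappa$ as the cell operator, with the standard basis as raw basis functions. Its LSTD projections are $\hat F^{-1}Q_U\hat F$, so their average has the same eigenvalues as $\bar Q_\kappa$. Steps 2 and 3 apply with the same $N$, using the new left eigenvectors.

Lemma 1 realizes this problem at any discount factor $\tilde\gamma$ with $1-\tilde\gamma^2<\alpha^2/4$. Since $1/\alpha$ is polynomial in $H$, for a given $\tilde\gamma$ near one we may take $H$ to be a fixed positive power of $\tilde H=1/(1-\tilde\gamma)$. Then $N\ge\exp(\tilde H^c)$ for some $c>0$, which proves the second case. ■
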